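# Estimating entropy production from finitely many cumulants of short-time currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The short-time thermodynamic uncertainty relation (TUR), optimized over the observed current, returns the exact entropy production rate of overdamped Langevin dynamics but underestimates that of Markov jump processes. Here we determine how many cumulants of the current are needed to close this gap in finite-state processes with bidirectional transitions. We first identify the best universal lower bound that is a lower semicontinuous function of the first $N$ short-time cumulants. We then prove that, for an optimally chosen current, it is exact with $N=2k+2$ whenever the nonzero edge forces have at most $k$ distinct magnitudes, regardless of the number of states and the distance from equilibrium. For almost every choice of $k$ magnitudes, fewer cumulants do not suffice. If the forces are only bounded by $L$, the worst-case fraction recovered with $2k+2$ cumulants is $(1-e^{-h})/h$ with $h\sim(\ln L)/k$, as $L\to\infty$ with $1\le k=L^{o(1)}$. We also show that no universal lower semicontinuous bound built from finitely many long-time cumulants improves on the ordinary TUR.

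## I. INTRODUCTION

Stochastic thermodynamics measures the irreversibility of a small system by its entropy production rate $\sigma$ [1]. This quantity is rarely accessible directly, and much effort has gone into inferring it from fluctuations. A central tool is the thermodynamic uncertainty relation (TUR) [2–4],

$$\sigma\ge \frac{2\langle J_d\rangle^2}{\tau\,\mathrm{Var}(J_d)},\tag{1}$$

where $J_d$ is a steady-state current with coefficients $d$, integrated over a time $\tau$.

Maximizing the right-hand side over $d$ gives an estimator of $\sigma$ [5, 6]. Otsubo, Ito, Dechant and Sagawa [7] proved that in the limit $\tau\to0$ this estimator is exact for overdamped Langevin dynamics, including nonstationary states and subsystems (see also Ref. [8]). For Markov jump processes it yields only the pseudo entropy production [9], which can be an arbitrarily small fraction of $\sigma$. Recent refinements based on means and covariances include further counting observables [10] or account for hidden transitions [11].

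Exact estimators for jump processes are known, but they use exponential averages and hence all cumulants of the current [12–15]. Kamijima *et al.* [15] truncated such a bound at finite order in the long-time limit. They observed that the result need not be a bound, and left the rigorous status of truncation open. Other work concerns skewness and kurtosis in special classes of systems [16], or higher moments of the entropy production itself [17]. To our knowledge, it has not been determined how much of $\sigma$ a given number of current cumulants can certify.

In this paper, we address this question. We identify the optimal lower semicontinuous bound $\Sigma_N$ based on $N$ short-time cumulants. Our main result is that

$$\sigma=\max_d\Sigma_{2k+2}\tag{2}$$

for every finite bidirectional jump process whose nonzero forces have at most $k$ distinct magnitudes. The process may be accompanied by an independent Langevin part, and the case $k=0$ is the theorem of Ref. [7]. The order $2k+2$ is minimal for almost all values of the $k$ magnitudes.

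We next consider arbitrary forces bounded by a large number $L$, and obtain the sharp asymptotics of the worst-case performance for $N=L^{o(1)}$. In particular, the fraction of $\sigma$ guaranteed by two cumulants is asymptotic to $2/L$, while that guaranteed by four is asymptotic to $1/\ln L$. Finally, we show that even-order truncations of the exponential bound are valid at short times, whereas no lower semicontinuous finite-order bound improves on Eq. (1) at long times.

The rest of the paper proceeds as follows. Section II formulates the finite-order TURs, and Sec. III establishes their equality condition. Section IV treats arbitrary forces, Sec. V the long-time limit, and Sec. VI concludes. Appendices A and B contain the proofs of the two converse statements.

## II. THERMODYNAMIC UNCERTAINTY RELATIONS OF FINITE ORDER

In this section, we first recall the short-time cumulants of jump and Langevin dynamics. We then reduce finite-order TURs to a geometric condition on polynomials, and give two explicit examples.

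### A. Short-time cumulants

Consider a finite-state Markov jump process with rates $r(y,z)$ and distribution $p$, not necessarily stationary. Each edge $\alpha=(y,z)$ is given an orientation and carries the fluxes $a_\alpha=p(y)r(y,z)$ and $b_\alpha=p(z)r(z,y)$. We assume throughout that both are positive. The force and the entropy production rate are

$$F_\alpha=\ln\frac{a_\alpha}{b_\alpha},\qquad \sigma=\sum_\alpha(a_\alpha-b_\alpha)F_\alpha .$$

The current $J_d$ changes by $d_\alpha$ at a forward jump and by $-d_\alpha$ at a backward jump. Let $\kappa_m$ be its $m$th cumulant divided by $\tau$, in the limit $\tau\to0$. Since two jumps occur with probability $O(\tau^2)$,

$$\kappa_m=\sum_\alpha\left[a_\alpha+(-1)^mb_\alpha\right]d_\alpha^m .\tag{3}$$

For overdamped Langevin dynamics with density $p$, probability current $\boldsymbol j$ and positive definite diffusion matrix $\boldsymbol B$, put $\boldsymbol F=\boldsymbol B^{-1}\boldsymbol j/p$. The Stratonovich current with coefficient field $\boldsymbol d$ satisfies [7]

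$$\kappa_1=\int p\,\boldsymbol d^{\mathsf T}\boldsymbol B\boldsymbol F,\qquad \kappa_2=2\int p\,\boldsymbol d^{\mathsf T}\boldsymbol B\boldsymbol d,\qquad \sigma=\int p\,\boldsymbol F^{\mathsf T}\boldsymbol B\boldsymbol F.\tag{4}$$

We assume the regularity needed for these formulas. We also assume that the drift and noise amplitude of the currents considered, including $\boldsymbol d=\boldsymbol F$, have bounded moments of all orders near the initial time. Then $\langle|J_d|^m\rangle=O(\tau^{m/2})$, so $\kappa_m=0$ for $m\ge3$.

By a *system* we mean a jump process, a Langevin process, or an independent pair of them. For a pair, the cumulants and entropy production rates add.

### B. The optimal relation

We call a real polynomial $P(x)=\sum_{m=1}^Nc_mx^m$ *admissible* if

$$aP(x)+bP(-x)\le(a-b)\ln(a/b)\qquad\text{for all }a,b>0,\ x\in\mathbb R.\tag{5}$$

We write $P[\kappa]=\sum_mc_m\kappa_m$ and define

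$$\Sigma_N(\kappa_1,\dots,\kappa_N)=\sup\{P[\kappa]:P\text{ admissible},\ \deg P\le N\}.\tag{6}$$

This function contains no parameter of the system.

Condition (5) has a geometric meaning. Write $P=U-V$, with $U$ odd and $V$ even. The curve

$$\Gamma(F)=(F+\sinh F,\ \cosh F-1),\qquad F\in\mathbb R,$$

is the graph of an even, strictly convex, real analytic function $\psi$, with slope $\tanh(F/2)$ at $\Gamma(F)$. For $F=\ln(a/b)$,

$$(a-b)F-aP(x)-bP(-x)=(a+b)\left[V(x)-\tanh(F/2)\,(U(x)-F)\right].\tag{7}$$

The bracket is the height of $(U(x),V(x))$ above the tangent at $\Gamma(F)$. Hence $P$ is admissible if and only if

$$V(x)\ge\psi(U(x))\qquad\text{for all }x.\tag{8}$$

In that case, Eq. (7) vanishes exactly when $(U(x),V(x))=\Gamma(F)$.

Since $\psi(y)\ge|y|/2-\mathrm{const}$, a nonzero admissible polynomial has even degree and negative leading coefficient. Thus $\Sigma_{2k+1}=\Sigma_{2k}$. Moreover, $\psi(y)\le y^2/8$ and $\psi(y)=y^2/8+O(y^4)$. Admissibility therefore implies $c_2\le-c_1^2/8$, and is equivalent to it for $N=2$. This gives $\Sigma_2=2\kappa_1^2/\kappa_2$.

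**Proposition 1.** *Every current in every system satisfies $\sigma\ge\Sigma_N$. Conversely, let $\Phi$ be a lower semicontinuous function on $\mathbb R^N$ such that $\sigma\ge\Phi(\kappa)$ for all currents in all irreducible stationary jump processes. Then $\Phi\le\Sigma_N$.*

For a jump process, $P[\kappa]=\sum_\alpha[a_\alpha P(d_\alpha)+b_\alpha P(-d_\alpha)]\le\sigma$ by Eq. (5). For a Langevin process, $c_2\le-c_1^2/8$ gives

$$\sigma-P[\kappa]\ge\int p\,(\boldsymbol F-c_1\boldsymbol d/2)^{\mathsf T}\boldsymbol B(\boldsymbol F-c_1\boldsymbol d/2)\ge0 .$$

The converse is an instance of the standard duality for divergences under moment constraints (see, e.g., Ref. [18]). Given a finite list of triples $(a,b,d)$, take one triangle per triple and join all triangles at one vertex. Give each edge of a triangle, oriented cyclically, the fluxes $a/3$, $b/3$ and the coefficient $d$. With the uniform distribution, this defines an irreducible stationary process whose $\kappa$ and $\sigma$ are those of the list.

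The pairs $(\kappa,t)$ with $t\ge\sigma$ obtained in this way form a convex cone. Its closure is the epigraph of a nonnegative, closed, convex, positively homogeneous function, which dominates $\Phi$ by lower semicontinuity. Such a function is the supremum of its linear minorants [19, Corollary 13.2.1]. Testing a linear minorant on single triangles gives Eq. (5), which proves the proposition.

If $d$ vanishes outside the edges of a subsystem $X$, all sums can be restricted to those edges. Then $\Sigma_N$ bounds the partial entropy production rate $\sigma_X$, as in Ref. [7].

### C. Explicit relations

Every even-order truncation of the exponential bound is valid:

$$\sigma\ge2\kappa_1-\frac{\kappa_2}{2!}+\frac{\kappa_3}{3!}-\dots-\frac{\kappa_N}{N!}\qquad(N\text{ even}).\tag{9}$$

To prove this, let $P(x)=x-\sum_{m=1}^N(-x)^m/m!$. By symmetry we may take $F=\ln(a/b)\ge0$. Put $g(t)=ae^{-t}+be^t$ and $\varphi(x)=aP(x)+bP(-x)$. Since $g^{(N)}=g$, Taylor's formula gives

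$$\varphi(x)=\left[(a-b)x+g(0)-g(x)\right]+\int_0^x[g(t)-g(0)]\frac{(x-t)^{N-1}}{(N-1)!}\,dt .$$

The first bracket has its maximum $(a-b)F$ at $x=F$. As $g$ is convex and $g(0)=g(F)$, the integral and its derivative are nonpositive on $[0,F]$. Hence $\varphi\le(a-b)F$ on $[0,F]$, and $\varphi'(F)\le0\le\varphi'(0)$. The function $\varphi$ is concave, because even-order Taylor polynomials of the exponential are positive. Its maximum therefore lies in $[0,F]$, and $P$ is admissible.

As $N\to\infty$, Eq. (9) becomes the short-time bound $\sigma\ge\lim_{\tau\to0}\langle J_d+1-e^{-J_d}\rangle/\tau$ of Refs. [12, 13]. For jump processes, $\lim_N\Sigma_N$ thus dominates that bound for each fixed current.

For jump processes with $d\not\equiv0$, there is also a closed fourth-order relation:

$$\sigma\ge\frac{2\kappa_1^2}{\kappa_2}\,\frac{\operatorname{artanh}\beta}{\beta},\qquad\beta=\frac{\kappa_3}{\sqrt{\kappa_2\kappa_4}}.\tag{10}$$

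We use the familiar representation of relative entropy as an integral of $\chi^2$ divergences. Put $w_\alpha^\pm=[a_\alpha+b_\alpha\pm t(a_\alpha-b_\alpha)]/2$ and $u(x)=x+cx^2$. The Cauchy–Schwarz inequality, applied to $2\kappa_1=\sum_\alpha(a_\alpha-b_\alpha)[u(d_\alpha)-u(-d_\alpha)]$, gives

$$4\kappa_1^2\le(\kappa_2+2ct\kappa_3+c^2\kappa_4)\sum_\alpha(a_\alpha-b_\alpha)^2\left(\frac1{w_\alpha^+}+\frac1{w_\alpha^-}\right).$$

The minimum of the first factor over $c$ is $\kappa_2(1-t^2\beta^2)$, and the sum integrates to $2\sigma$ over $0\le t\le1$. This proves Eq. (10). It is an equality for $d_\alpha=\operatorname{sgn}F_\alpha$ when all nonzero forces have the same magnitude.

## III. EQUALITY CONDITION

We now state the main result. We prove its first part in this section and its second part in Appendix A.

**Theorem 2.** *Let $k\ge0$ and $0<f_1<\dots<f_k$.*

*(a) There is an admissible polynomial $P=2x-x^2/2+\cdots$ of degree $2k+2$, and there are points $x_i>0$, such that $(U(x_i),V(x_i))=\Gamma(f_i)$. Consequently, every system with all $|F_\alpha|\in\{0,f_1,\dots,f_k\}$ has a current for which $\Sigma_{2k+2}=\sigma$.*

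*(b) Let $k\ge1$. For Lebesgue-almost every $(f_1,\dots,f_k)$, every system in which all of these magnitudes occur satisfies $\sup_d\Sigma_{2k+1}<\sigma$.*

The optimal current in (a) has $d_\alpha=\pm x_i$ if $F_\alpha=\pm f_i$, $d_\alpha=0$ if $F_\alpha=0$, and $\boldsymbol d=\boldsymbol F$. Indeed, Eq. (7) then vanishes on every edge, and $2\kappa_1-\kappa_2/2$ is exact for the Langevin part by Eq. (4). The same choice on the edges of a subsystem gives $\sigma_X$, with $k$ counting only the forces in that subsystem.

For $k=0$ we take $P=2x-x^2/2$. For $k\ge1$ we need a polynomial curve that touches $\Gamma$ at prescribed points and never crosses it. The tangency requirement is a geometric Hermite interpolation problem [20]. We solve it through an orthogonality relation, a device familiar from multipoint Padé approximation [21].

### A. An orthogonality relation

Define $W=0$ on $[-2,0]$ and, for $\gamma\ge0$,

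$$W(\cosh\gamma-1)=\gamma+\sinh\gamma,\qquad W(-\cosh\gamma-1)=\gamma-\sinh\gamma .$$

This function is continuous and nondecreasing. It satisfies $W(y)=O(\sqrt y)$ as $y\downarrow0$, and $W(y)/y\to1$ as $|y|\to\infty$. Condition (8) is equivalent to $V\ge0$ and $|U|\le W(V)$.

Let $\mathcal K$ be the set of monic polynomials of degree $k$ with nonnegative coefficients. For $R\in\mathcal K$, put $Y(s)=sR(s)$ and define $s_i>0$ by $Y(s_i)=\cosh f_i-1$. These nodes are distinct and depend continuously on $R$. They are bounded above uniformly in $R$, because $Y(s)\ge s^{k+1}$ for $s\ge0$. For real polynomials $q$ of degree less than $k$, set

$$\Omega(s)=s\prod_{i=1}^k(s-s_i)^2,\qquad d\mu=\frac{dt}{\sqrt{|t|}\,|\Omega(t)|},\qquad I_R(q)=\int_{-\infty}^0W(Y)\,q\,d\mu .$$

For $R$ in a bounded subset of $\mathcal K$, the nodes stay away from zero, and $-2\le Y(t)\le Ct^2$ for small $t<0$. The integrand is therefore uniformly $O(|t|^{-1/2})$ at zero and $O(|t|^{-3/2})$ at infinity. Thus $I_R$ is finite and continuous in $R$.

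We claim that some $R\in\mathcal K$ satisfies $I_R=0$ and admits points $0>t_1>\dots>t_{k+1}$ with

$$Y(t_j)<-2\quad(j\text{ odd}),\qquad Y(t_j)>0\quad(j\text{ even}).\tag{11}$$

Put $R_0=s^k+1$, $Y_0=sR_0$ and $\mathcal K_M=\{R\in\mathcal K:\|R-R_0\|\le M\}$, using the Euclidean norm of the coefficients. Regard the linear form $I_R$ as a coefficient vector. By Brouwer's theorem, the map sending $R$ to the point of $\mathcal K_M$ nearest to $R+I_R$ has a fixed point. This point satisfies the variational inequality [22]

$$I_R(\tilde R-R)\le0\qquad\text{for all }\tilde R\in\mathcal K_M.\tag{12}$$

Suppose that $R=R_0+Mq$ with $\|q\|=1$. Taking $\tilde R=R_0$ gives $I_R(q)\ge0$. Since $Y-Y_0=Mtq$ and $W$ is nondecreasing, $[W(Y)-W(Y_0)]q\le0$ for $t<0$. Hence

$$\int_{-\infty}^0|W(Y)-W(Y_0)|\,|q|\,d\mu\le\int_{-\infty}^0W(Y_0)\,q\,d\mu .$$

We have $W(Y_0)=0$ on $[-1,0]$, and $|\Omega(t)|\ge|t|^{2k+1}$ for $t<0$. The right-hand side is therefore bounded independently of $M$ and $q$. On $[-1,0]$, the density of $\mu$ has a uniform positive lower bound, and $|W(Y)|\ge M|tq|/2-C$. The left-hand side is therefore at least $cM-C'$, with $c>0$ and $C'$ independent of $M$ and $q$. This is impossible for large $M$.

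Fix such an $M$. Then $\|R-R_0\|<M$, and Eq. (12) gives $I_R(q)\le0$ for every $q$ with nonnegative coefficients.

On $(-\infty,0)$, the function $W(Y)$ changes sign at most $k$ times, and it has sign $(-1)^{k+1}$ near $-\infty$. Suppose it has only $m<k$ sign changes, located at $\tau_1,\dots,\tau_m<0$. The polynomial $q=t^{k-1-m}\prod_j(t-\tau_j)$ then has nonnegative coefficients and satisfies $W(Y)q\ge0$. This gives $I_R(q)>0$, a contradiction.

There are thus exactly $k$ sign changes, which is Eq. (11). It follows that $R$ has a simple root $z_j$ in each interval $(t_{j+1},t_j)$. All its coefficients are then positive, so $R$ is interior to $\mathcal K_M$, and Eq. (12) gives $I_R=0$. This proves the claim.

### B. Construction of the tangent curve

By Eq. (11), for each $c\in[-2,0]$ the polynomial $Y-c$ has a root in $(t_1,0]$ and in each $(t_{j+1},t_j)$. These are all its roots. Thus $Y$ maps the simply connected domain $\mathbb C\setminus(-\infty,0]$ into $\mathbb C\setminus[-2,0]$.

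The map $G\mapsto\cosh G-1$ is a covering of $\mathbb C\setminus[-2,0]$ by the half-plane $\operatorname{Re}G>0$. We can therefore define holomorphic functions on $\mathbb C\setminus(-\infty,0]$, positive for $s>0$, by

$$\cosh G(s)-1=Y(s),\qquad\theta(s)=\frac{G(s)+\sinh G(s)}{\sqrt s}.$$

We need three properties of $\theta$.

(i) Near zero, $G=2\operatorname{arsinh}(\sqrt s\sqrt{R/2})$. Hence $\theta$ is holomorphic there, with $\theta(0)=2\sqrt{2R(0)}$.

(ii) Since $\sinh^2G=Y(Y+2)$ and $G'=Y'/\sinh G$, we have $\theta=O(|s|^{k+1/2})$ at infinity.

(iii) The function $G$ extends continuously to each side of the cut, where $\cosh G$ is real. There, either $\operatorname{Re}G=0$ or $\operatorname{Im}G\in\pi\mathbb Z$. In both cases $\operatorname{Re}(G+\sinh G)=W(Y)$, so $\operatorname{Im}\theta(t+i0)=-W(Y(t))/\sqrt{|t|}$.

For $\deg q<k$, the function $\theta q/\Omega$ is $O(|s|^{-3/2})$. Integrating around the cut gives

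$$\sum_{s\in\{0,s_1,\dots,s_k\}}\operatorname{Res}_s\frac{\theta q}{\Omega}=\frac1\pi I_R(q)=0.\tag{13}$$

Let $Q$ be the real polynomial of degree at most $2k$ that interpolates $\theta$ at the zeros of $\Omega$, with multiplicity. We may replace $\theta$ by $Q$ in Eq. (13). If $\deg Q=2k-j$ with $0\le j<k$, the choice $q=s^j$ makes the sum of residues equal to the leading coefficient of $Q$, which is impossible. Therefore $\deg Q\le k$.

We now define

$$U(x)=xQ(x^2),\qquad V(x)=Y(x^2),\qquad x_i=\sqrt{s_i}.$$

The polynomial $P=U-V$ has degree $2k+2$, and $(U(x_i),V(x_i))=\Gamma(f_i)$.

### C. Admissibility

It remains to show that the functions

$$H_\pm(x)=W(V(x))\pm U(x)=x\,[\theta(x^2)\pm Q(x^2)]$$

are nonnegative for $x\ge0$. Write $U'(x)=S(x^2)$, where $\deg S\le k$. Since $W'(y)^2=(y+2)/y$ for $y>0$,

$$H_+'(x)H_-'(x)=\frac{D(x^2)}{R(x^2)},\qquad D=4Y'^2(Y+2)-S^2R .$$

The polynomial $D$ has degree $3k+1$ and positive leading coefficient. We locate all its roots.

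By interpolation, $H_-$ and $H_-'$ vanish at $0,x_1,\dots,x_k$. Rolle's theorem gives a further zero of $H_-'$ between each consecutive pair. This accounts for $2k+1$ distinct nonnegative roots of $D$.

Next, $D(z_j)=8Y'(z_j)^2>0$. For odd $j$ we have $R(t_j)>0$ and $Y(t_j)+2<0$. After moving $t_j$ slightly so that $Y'(t_j)\ne0$, we obtain $D(t_j)<0$. Each interval $(t_{j+1},t_j)$ contains $z_j$ and has an endpoint of odd index, so it contains a root of $D$. This accounts for $k$ negative roots.

All roots of $D$ have now been found, and they are simple. Hence $H_+'$ has no positive zero. As $H_+'(0)>0$, we get $H_+\ge0$.

Likewise, $H_-'$ has exactly $2k$ positive zeros, changes sign at each, and is positive for large $x$. Thus $H_-$ increases initially, and its positive local minimizers are exactly the $x_i$, where it vanishes. Hence $H_-\ge0$, and $P$ is admissible.

Finally, rescaling $x$ preserves admissibility. We use this freedom to set $R(0)=1/2$, and hence $Q(0)=2$. This completes the proof of Theorem 2(a).

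## IV. PERFORMANCE FOR ARBITRARY FORCES

A large network may have many distinct forces. In this section, we show that the order needed for approximate estimation is governed by the logarithm of the largest one. Define

$$\rho_N(L)=\inf\frac{\sup_d\Sigma_N}{\sigma},$$

where the infimum runs over jump processes with $\sigma>0$ and all $|F_\alpha|\le L$. The result of Ref. [7], $\sup_d\Sigma_2=2\sum_\alpha(a_\alpha-b_\alpha)\tanh(F_\alpha/2)$, gives $\rho_2(L)=(2/L)\tanh(L/2)$.

**Theorem 3.** *Let $\eta(h)=(1-e^{-h})/h$. If $L\to\infty$ with $k=k(L)\ge1$ and $\ln k=o(\ln L)$, then*

$$\rho_{2k+2}(L)=\eta\!\left((1+o(1))\frac{\ln L}{k}\right).\tag{14}$$

*The same formula holds if only irreducible stationary processes are allowed.*

In particular, $\rho_{2k+2}(L)\sim k/\ln L$ for fixed $k$. The smallest order that guarantees a fixed fraction $\rho\in(0,1)$ is asymptotic to $2\ln L/\eta^{-1}(\rho)$.

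We prove the lower bound here and the upper bound in Appendix B. We use two classical inequalities [23]. Suppose that a polynomial $u$ of degree at most $N$ satisfies $|u|\le M$ on an interval of length $l$. Markov's inequality states that $|u'|\le2N^2M/l$ on that interval. Chebyshev's inequality states that $|u|\le MT_N(1+2t)$ at real points within distance $tl$ of it, where $T_N$ is the Chebyshev polynomial.

Orient the edges so that $F_\alpha\ge0$, and let $P$ be the polynomial constructed in Sec. III for arbitrary levels $f_i$. An edge with force $F\ge f_i$ and coefficient $x_i$ contributes to $P[\kappa]$ the amount

$$(a-b)f_i+(1-e^{-f_i})(a-be^{f_i})\ge(a-b)f_i.\tag{15}$$

For small forces we use the coefficient $d=F$ instead. We have $R(s)=\frac12\prod_j(1+s/|z_j|)$. Since $0<R(t_1)\le1/2$ and $t_1R(t_1)<-2$, all $|z_j|$ exceed $4$. For $0\le s\le1/k$, it follows that

$$R(s)\le\tfrac12(1+ks),\qquad|Q(s)|\le\frac{W(Y)}{\sqrt s}\le2\sqrt{R(Y+2)}\le4 .$$

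Markov's inequality gives $Q(s)\ge2-8k^3s$ on this interval. Let $F\le F_0:=1/(6k^2)$. Using $\coth(F/2)\le(2/F)(1+F^2/12)$, we find that the edge contributes at least

$$(a-b)F\left[2-8k^3F^2-(1+kF^2)\left(1+\frac{F^2}{12}\right)\right]\ge(a-b)F\left(1-\frac1{3k}\right).\tag{16}$$

We now place the levels on a randomly shifted geometric grid, a standard device in online algorithms. Put $\delta=F_0/\ln L$ and $h=k^{-1}\ln(L/\delta)$. Let $f_i=Le^{-(k-i+\xi)h}$, with $\xi$ uniform on $[0,1]$. On an edge with $F_0<F\le L$, use the largest level not exceeding $F$, or $d=0$ if there is none.

The numbers $\ln f_i$ have spacing $h$ and intensity $1/h$ on $[\ln\delta,\ln L]$. By Eq. (15), the expected fraction recovered on this edge is at least

$$\frac{1-\max(e^{-h},\delta/F)}{h}\ge\eta(h'),\qquad h'=\frac{h}{1-1/\ln L}.$$

For large $L$ we have $h'\ge1/k$, so $\eta(h')\le1-1/(3k)$. By Eq. (16), the same fraction is then recovered on edges with small forces. Summing over the edges shows that some $\xi$ gives $P[\kappa]\ge\eta(h')\sigma$. Since $h'\sim(\ln L)/k$, the lower bound follows.

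## V. COMPARISON WITH THE LONG-TIME LIMIT

We finally show that these improvements have no long-time counterpart. Let $K_m$ be the $m$th cumulant of $J_d$ divided by $\tau$, in the limit $\tau\to\infty$.

**Theorem 4.** *Let $N\ge2$, and let $\Phi$ be lower semicontinuous on $\mathbb R^N$. Suppose that $\sigma\ge\Phi(K_1,\dots,K_N)$ for all currents in all irreducible stationary jump processes. Then $\Phi\le2K_1^2/K_2$ wherever $K_2>0$.*

In particular, Eq. (9) with $N\ge4$ is false for long-time cumulants.

We first show that each $K_m$ with $m\ge3$ takes both signs. Consider a switch that turns on at rate $(1-u)/2$ and off at rate $(1+u)/2$, where $|u|<1$. While it is on, a walker on a three-state ring jumps forward at rate $2/\epsilon$ and backward at rate $1/\epsilon$. Give the ring edges the coefficient $\epsilon$ and the other edges the coefficient zero.

By the ring symmetry, the scaled cumulant generating function is the largest eigenvalue of a $2\times2$ tilted generator, namely

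$$\tfrac12\left[\lambda-1+\sqrt{1-2u\lambda+\lambda^2}\right],\qquad\lambda=\frac{2e^{\epsilon\chi}+e^{-\epsilon\chi}-3}{\epsilon}.$$

As $\epsilon\to0$, we have $\lambda\to\chi$. Hence $2K_m/m!$ tends to the coefficient $g_m(u)$ of $\chi^m$ in $\sqrt{1-2u\chi+\chi^2}$. Here $g_m(\pm1)=0$, and $-g_m'$ is the Legendre polynomial of degree $m-1$. By orthogonality, $\int_{-1}^1g_m\,du=-\int_{-1}^1ug_m'\,du=0$. Since $g_m\not\equiv0$, it takes both signs, and so does $K_m$.

Let $\mathcal C$ be the closure of the set of attainable vectors $(K_1,\dots,K_N,\sigma)$. Combining independent processes and rescaling time show that $\mathcal C$ is a convex cone. Rescaling $d$ shows that it is invariant under $K_j\mapsto c^jK_j$ at fixed $\sigma$.

We claim that $\mathcal C$ contains the coordinate vectors $\pm\boldsymbol e_m$ for $3\le m\le N$, and argue by downward induction on $m$. Take a point of $\mathcal C$ at which $K_m$ has the desired sign, and cancel $K_{m+1},\dots,K_N$ using the induction hypothesis. Rescale $d$ by $c$, multiply the vector by $c^{-m}$, and let $c\to\infty$. The limit is $K_m\boldsymbol e_m$, which proves the claim.

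Finally, a uniform ring with coefficient $\epsilon$ and rates $K_2/(2\epsilon^2)\pm K_1/(2\epsilon)$ gives the point $(K_1,K_2,0,\dots,0,2K_1^2/K_2)$ as $\epsilon\to0$. Hence $(K_1,\dots,K_N,2K_1^2/K_2)\in\mathcal C$ for arbitrary $K_3,\dots,K_N$. The theorem follows by lower semicontinuity.

## VI. CONCLUSIONS

We have extended the exactness of the short-time TUR from Langevin dynamics to finite bidirectional jump processes. Two cumulants suffice for diffusion, and two more suffice for each distinct force magnitude. This count is minimal for almost all magnitudes. For arbitrary forces bounded by a large $L$, Eq. (14) gives the best worst-case performance of any lower semicontinuous bound of order $4\le N=L^{o(1)}$. At long times, such bounds gain nothing over the ordinary TUR.

Two questions remain. We have not decided whether the null set in Theorem 2(b) is empty. Our results also concern exact cumulants, so the effect of finite data and finite sampling intervals on the best choice of $N$ is still to be determined.

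## Appendix A: Details of the minimality of the order

In this appendix, we prove Theorem 2(b). We first treat curves that touch $\Gamma$ exactly, and then sequences of curves that approach it.

### 1. Exact contacts

**Lemma 5.** *For $m\ge1$ and almost every $g\in\mathbb R^m$, the following holds. Let $U,V$ be real polynomials, with $V$ nonconstant and $V\ge\psi(U)$ on $\mathbb R$. If the curve $(U,V)$ passes through $\Gamma(g_1),\dots,\Gamma(g_m)$, then $\deg V\ge m$. If in addition $U$ is odd, $V$ is even and $V(0)=0$, then $\deg V\ge2m+2$.*

We may assume that the $|g_i|$ are distinct and nonzero. Fix $n=\deg V$, note that $\deg U\le n$, and put $E=V-\psi(U)$. At the contact points $x_i$,

$$U(x_i)=g_i+\sinh g_i,\qquad E(x_i)=E'(x_i)=0.\tag{A1}$$

The solutions $(U,V,x,g)$ of Eq. (A1), with or without the symmetry conditions, form a real analytic set. Such a set is a countable union of smooth manifolds [24]. Suppose that its projection onto $g$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these manifolds. Hence there are solutions depending smoothly on $g$ in an open set.

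Let a dot denote $\partial/\partial g_1$, and consider

$$Z=\dot UV'-\dot VU'=\dot UE'-\dot EU' .$$

This is a polynomial of degree at most $2n-1$. Differentiating Eq. (A1) gives $\dot E(x_i)=0$ and $\dot E'(x_i)=-E''(x_i)\dot x_i$. Therefore

$$Z(x_i)=0,\qquad Z'(x_i)=E''(x_i)\,[\dot U(x_i)+U'(x_i)\dot x_i].$$

The bracket vanishes for $i\ge2$, so $Z$ has at least $2m-1$ zeros counted with multiplicity. In the symmetric case, $Z$ is even and vanishes at zero, so it has at least $4m$ zeros.

Suppose that $Z\equiv0$ throughout the family. Near a point where $V'\ne0$, the quantity $U$ is then a function of $V$ that does not depend on $g_1$. A nontrivial polynomial relation between $U$ and $V$ at one value of $g_1$ thus persists at nearby values. It holds on an arc of $\Gamma$, and by analytic continuation at $\Gamma(F)$ for all complex $F$. This is impossible, because the shifts $F\mapsto F+2\pi il$ give infinitely many first coordinates for each second coordinate.

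Thus $2m-1\le2n-1$, that is, $n\ge m$. In the symmetric case $4m\le2n-1$ and $n$ is even, so $n\ge2m+2$. This proves the lemma.

### 2. Approximate contacts

Choose $(f_1,\dots,f_k)$ outside a null set, so that Lemma 5 applies to every subfamily with every choice of signs. Put $f_0=0$ and $f_{-i}=-f_i$. Suppose that $\sup_d\Sigma_N=\sigma$.

Along a maximizing sequence, the nonnegative deficit (7) tends to zero on every edge. By strict convexity of $\psi$, there are admissible polynomials $P_\nu=U_\nu-V_\nu$ of degree at most $N$ and real points $x_i=x_{i,\nu}$, with $x_{-i}=-x_i$, such that

$$(U_\nu(x_i),V_\nu(x_i))\to\Gamma(f_i),\qquad-k\le i\le k.$$

For large $\nu$, $V_\nu$ is nonconstant. Define $r_i>0$ by

$$\max_{t\in\mathbb C,\ |t|\le1}|V_\nu(x_i+r_it)-V_\nu(x_i)|=1 .$$

By Eq. (8), $U_\nu(x_i+r_it)$ is also bounded for $-1\le t\le1$. Along a subsequence, $(U_\nu,V_\nu)(x_i+r_it)$ therefore converges to a polynomial curve $(U^{(i)},V^{(i)})$, with $V^{(i)}$ nonconstant and $V^{(i)}\ge\psi(U^{(i)})$. We may also assume that all ratios $(x_j-x_i)/r_i$ converge in $[-\infty,\infty]$.

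Write $i\sim j$ if this limit is finite. In that case $V_\nu(x_j+r_it)$ tends to a translate of $V^{(i)}$, so $r_j/r_i$ has a finite positive limit. Hence $\sim$ is an equivalence relation, and the $i$th curve passes through $\Gamma(f_j)$ for all $j\sim i$.

For inequivalent indices, $(r_i+r_j)/|x_i-x_j|\to0$. By Hurwitz's theorem, $V_\nu$ has $\deg V^{(i)}$ complex zeros within distance $O(r_i)$ of $x_i$. These groups of zeros are disjoint for different classes, so

$$N\ge\sum_{\text{classes}}\deg V^{(i)}.$$

The class of $0$ is symmetric and has, say, $2m+1$ members. Its curve is symmetric, so Lemma 5 gives $\deg V^{(0)}\ge2m+2$. This also holds for $m=0$, since $V^{(0)}$ is even and nonconstant.

No other class contains both $j$ and $-j$, since that would imply $j\sim0$. By Lemma 5, each other class contributes at least its number of members. There are $2k+1$ indices in total, so $N\ge2k+2$. This proves Theorem 2(b).

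## Appendix B: Details of the worst-case bound

In this appendix, we prove the upper bound in Theorem 3. We first show that an admissible polynomial of degree at most $N=2k+2$ resolves at most $k$ large forces. We then construct a process whose dissipation is spread over many scales. Throughout, $L$ is large, $N\le L$, and $\Delta=7N\ln L$.

### 1. A staircase bound

**Lemma 6.** *For every admissible $P$ of degree at most $N$, there is a set $\mathcal H$ of at most $k$ positive numbers such that, for all real $x$ and $1\le F\le L$,*

$$P(x)+e^{-F}P(-x)\le1+\Delta+\max\left(\{0\}\cup\{H\in\mathcal H:H\le F\}\right).\tag{B1}$$

We may assume $P\ne0$. Put $v(x)=-P(-x)$ and $M(z)=\max\{P(z),P(-z)\}$. Equation (5) with $(a,b)=(1,1)$, and with $(1,1/v)$ when $v\ge1$, gives

$$P\le v,\qquad P\le1+\ln\max(1,v).\tag{B2}$$

Let $\mathcal H$ consist of the positive numbers $M(z)-\Delta$, where $z$ runs over the local maximizers of $P$.

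There are at most $k+1$ local maximizers. One of them, $z_0$, maximizes $P$ on the component of $\{P\ge0\}$ containing zero. Chebyshev's inequality on the segment from $0$ to $z_0$ gives $|v(z_0)|\le6^NP(z_0)$. Equation (B2) then gives $M(z_0)=P(z_0)\le2+2N\ln6\le\Delta$. Hence $|\mathcal H|\le k$.

Now suppose that the left-hand side of Eq. (B1) exceeds one. Then $v(x)\ge P(x)>1$, and it suffices to find a local maximizer $z$ with

$$P(x)-1\le M(z)\le F+\Delta.\tag{B3}$$

The number $w=e^{-F}v(x)$ satisfies $w<P(x)\le1+F+\ln w\le1+F+w/2$. Thus $v(x)\le4Le^F$.

Let $y_1$ maximize $P$ on the component of $\{P\ge P(x)\}$ containing $x$. In the component of $\{v\le v(x)\}$ containing $x$, let $y_2$ be the zero of $v$ nearest to $x$ if there is one, and a minimizer of $v$ otherwise. Put $l_i=|y_i-x|$ and $\epsilon=L^{-5}$.

Between $x$ and $y_2$ we have $0\le v\le v(x)$. Chebyshev's inequality, the bound $T_N(1+2/\epsilon)\le(6/\epsilon)^N$, and Eq. (B2) give

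$$P(y)\le1+F+\ln(4L)+N\ln(6/\epsilon)\le F+\Delta\qquad\text{for }|y-x|\le l_2/\epsilon.\tag{B4}$$

If $l_1\le l_2/\epsilon$, then $z=y_1$ satisfies Eq. (B3).

Otherwise, $0\le P\le F+\Delta\le L^2$ on an interval of length $l_2/\epsilon$ with endpoint $x$. Apply Markov's inequality to $P$ on this interval, and then Chebyshev's inequality to $P'$. Since $T_N(1+2\epsilon)\le\cosh(2N\sqrt\epsilon)\le2$, we obtain

$$|P(y_2)-P(x)|\le4N^2L^2\epsilon\le1 .$$

This is also true when $l_2=0$. Hence $v(y_2)\ge P(y_2)>0$, so $y_2$ is a local minimizer of $v$. The point $z=-y_2$ is then a local maximizer of $P$ with $M(z)=P(y_2)$. Together with Eq. (B4), this gives Eq. (B3) and proves the lemma.

### 2. A process with forces on many scales

Since $\rho_N$ is nonincreasing in $L$, we may take $L$ to be an integer. Put

$$l=\lceil(N\ln L)^2\rceil,\qquad\Lambda=\ln\frac{L+1}{l}\sim\ln L,\qquad h=\frac{\Lambda}{k}.$$

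Use the stationary construction of Sec. II B, with one triangle for each $m=l,\dots,L$ and with $a_m=1/[m(m+1)]$, $b_m=e^{-m}a_m$. Its entropy production rate is

$$\sigma=\sum_{m=l}^L\frac{1-e^{-m}}{m+1}\ge\Lambda-\frac2l .$$

Apply Lemma 6 to each edge. Discard the elements of $\mathcal H$ larger than $L$, and replace each remaining $H$ by $\max(\lceil H\rceil,l)$. This can only increase the right-hand side of Eq. (B1) at $F=l,\dots,L$. Padding with $L+1$, we obtain integers $l\le n_1\le\dots\le n_k\le n_{k+1}=L+1$.

Since the sums of $a_m$ telescope, every current satisfies

$$P[\kappa]\le\frac{1+\Delta}{l}+\sum_{i=1}^k\left(1-\frac{n_i}{n_{i+1}}\right)\le\frac{1+\Delta}{l}+\Lambda\,\eta(h).$$

The last step uses the arithmetic–geometric mean inequality and $\prod_i n_i/n_{i+1}\ge e^{-\Lambda}$. Dividing by $\sigma$ gives

$$\rho_N(L)\le\eta(h)+O\!\left(\frac1{k\Lambda^2}\right).$$

The error is $O(\Lambda^{-1})\min(h,1/h)$. On the other hand, $-h\eta'(h)=[1-(1+h)e^{-h}]/h$ lies between two positive constant multiples of $\min(h,1/h)$. Therefore $\rho_N(L)\le\eta\big(h(1-O(\Lambda^{-1}))\big)$, which completes the proof of Theorem 3.
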